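\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Typical Stability Beyond Noise Addition:\\ Optimal Error for Every Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily and Freund introduced $(\eta,\tau,\nu)$-typical stability and achieved it by adding noise to concentrated queries. We determine how accurate a typically stable algorithm can be. For $k$ jointly subgaussian queries, we find the optimal mean squared error up to absolute constants, as an explicit function of the covariance spectrum $\lambda_1\ge\dots\ge\lambda_k$ and of all three stability parameters. The lower bound holds for arbitrary algorithms on i.i.d.\ Gaussian data. The upper bound allows arbitrary dependence within the dataset.

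We also show that noise addition is not optimal. Under pure typical stability with constant $\nu$, the best noise distribution has error of order $(\sum_i\lambda_i^{1/3})^3/\eta^2$, while the best algorithm has error of order $\sum_i i^2\lambda_i/\eta^2$. The largest ratio between the two is $\Theta(\log^2k)$. The reason is that the cost of pure typical stability does not add up over independent tasks: we exhibit arbitrarily many independent estimation tasks, each of which requires parameter $\Omega(\eta)$, that can be solved together with parameter $O(\eta)$.
\end{abstract}

\section{Introduction}

Typical stability \cite{BF16} controls overfitting without assuming independent samples or bounded sensitivity. It asks that, on all but a $\nu$ fraction of the datasets, the output be $(\eta,\tau)$-indistinguishable from something that depends on the data distribution alone. Bassily and Freund meet this requirement by adding Laplace or Gaussian noise, scaled to the confidence interval of a query, and they handle several queries by composition. They give no lower bounds. This leaves two questions: how much error does the definition force, and is adding noise the right way to satisfy it? We answer both for jointly Gaussian and jointly subgaussian queries.

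\paragraph{The Optimal Error.} Suppose that $k$ queries are jointly subgaussian with a known covariance proxy $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_k>0$. Put $t=\ln(\eta/\tau)$ and $u=\ln(1/\nu)$, and define
\begin{equation}\label{eq:R}
\sR=\underbrace{\sum_{i\le t}i^2\lambda_i}_{\sR_1}
+\underbrace{u\Big(\sum_{i\le t}\sqrt{\lambda_i}\Big)^2}_{\sR_2}
+\underbrace{t\Big(\sum_{i>t}\sqrt{\lambda_i}\Big)^2}_{\sR_3}
+\underbrace{ut\sum_{i>t}\lambda_i}_{\sR_4}.
\end{equation}
In the pure case $\tau=0$, we have $t=\infty$ and the last two terms are absent. We show that the optimal total squared error is $\Theta(\sR/\eta^2)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For example, when $\Sigma=\sigma^2\Id$, the optimal root mean squared error per query is
\begin{equation}\label{eq:iso}
\Theta\Big(\frac{\sigma}{\eta}\sqrt{\min\{k,\ln(\eta/\tau)\}\cdot\big(k+\ln(1/\nu)\big)}\Big).
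\end{equation}
So for independent queries of equal variance, the pure mechanism of \cite{BF16} can be improved by at most a logarithmic factor. For correlated queries such as prefix sums, it can be improved by a polynomial factor (Section~\ref{sec:apps}).

\paragraph{Noise Addition Is Not Optimal.} Among pure typically stable algorithms that add a data-independent noise vector, with any joint distribution, the optimal error is $\Theta(\sR_+/\eta^2)$ (Theorems~\ref{thm:add} and~\ref{thm:upper}), where
\begin{equation}\label{eq:Rplus}
\sR_+=\Big(\sum_i\lambda_i^{1/3}\Big)^3+u\Big(\sum_i\sqrt{\lambda_i}\Big)^2 .
\end{equation}
There are spectra for which $\sR$ stays bounded as $k\to\infty$ and $\sR_+$ does not. This contrasts with differential privacy, where averaging over translations turns a mechanism for linear queries on databases of unbounded size into a noise-adding one \cite{BDKT12}. Averaging fails here because each translate of an algorithm has its own set of typical datasets. Our optimal algorithm exploits this by sampling its answer from a fixed sparse codebook. It is not computationally efficient.

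\paragraph{Composition Across Scales.} The non-adaptive composition lemma of \cite{BF16} charges $M\eta$ for $M$ pure algorithms. One might expect this charge to be necessary when the algorithms solve independent tasks on independent data. For Gaussian estimation tasks of geometrically increasing dimensions, we show that all $M$ tasks together cost only a constant factor more than any one of them.

\paragraph{Other Related Work.} For i.i.d.\ data, typical stability is the perfect generalization of Cummings et al.\ \cite{CLN16}, a relative of distributional privacy \cite{BLR08}. Our lower bounds therefore apply to perfectly generalizing algorithms. The closest earlier lower bounds that we know come from replicability. Bun et al.\ \cite{BGH23} relate it to perfect generalization and prove a nearly linear sample lower bound for one-way marginals. Hopkins et al.\ \cite{HIK24} give nearly tight bounds for replicable mean estimation, corresponding to squared error about $k^2/\eta^2$ when $\Sigma=\Id$. These results concern stability in total variation, so they do not detect the factors in \eqref{eq:iso} that grow as $\tau,\nu\to0$. Banihashem et al.\ \cite{BBE26} extend the composition theorem of \cite{BF16} to unequal parameters for perfect generalization. The works \cite{RZ16,WLF16,RCS25} study adaptively chosen Gaussian or concentrated queries, where accuracy is required but stability is not.

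We borrow several ideas. The study of optimal noise for each query set goes back to Hardt and Talwar \cite{HT10}. The quantity $\sum_i\sqrt{\lambda_i}$ and the noise allocation behind it appear in private mean estimation \cite{DJY24}. Our lower bound combines fingerprinting \cite{BUV14} with group privacy, as Steinke and Ullman do \cite{SU16}, along the Gaussian rotation of Maurey and Pisier \cite{Pis86}. Our algorithm is an exponential mechanism \cite{MT07} over a covering of the Erd\H{o}s--Rogers type \cite{ER62}. Roundings with few nearby outputs are also used for list replicability \cite{DPVV23}. The main new ingredients are Lemma~\ref{lem:step}, the transport argument of Section~\ref{sec:add}, and the potential \eqref{eq:Psi}.

\paragraph{Notation.} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We make no attempt to optimize constants. The Euclidean norm is $\|\cdot\|$, the coordinatewise product is $\odot$, and $a_+=\max\{a,0\}$. Throughout,
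\[
0<\eta\le1,\qquad 0<\nu\le1/10,\qquad 0\le\tau\le c_0\eta,
\]
where $c_0>0$ is a small absolute constant fixed in Section~\ref{sec:lower}.

\section{Definitions}

\subsection{Typical Stability}

For distributions $P,Q$, or random variables with these laws, $P\approx_{\eta,\tau}Q$ means that $P(O)\le e^\eta Q(O)+\tau$ and $Q(O)\le e^\eta P(O)+\tau$ for every event $O$.

\begin{defn}[Typical Stability \cite{BF16}]
A randomized algorithm $\cA$ on $\cX^n$ is $(\eta,\tau,\nu)$-typically stable with respect to a family $\cP$ if every $\bP\in\cP$ has an output distribution $W_\bP$, called its oracle, with $\PP_{\bX\sim\bP}[\cA(\bX)\approx_{\eta,\tau}W_\bP]\ge1-\nu$. Here $\approx$ refers to the coins of $\cA$ only. The case $\tau=0$ is called pure.
\end{defn}

A second definition in \cite{BF16} compares two independent datasets. Fixing the best value of one of them gives an oracle with the same parameters, so our lower bounds cover that definition too.

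\subsection{Queries}

\begin{defn}[Jointly Subgaussian Queries]
A query vector $q:\cX^n\to\R^k$ with mean $\mu_\bP=\E\,q(\bX)$ is $\Sigma$-subgaussian under $\bP$ if $\E\,e^{\langle v,q(\bX)-\mu_\bP\rangle}\le e^{v^\top\Sigma v/2}$ for all $v\in\R^k$. Let $\cP_\Sigma(q)$ be the family of all such $\bP$. The error of $\cA$ on a family $\cP$ is $\sup_{\bP\in\cP}\E\|\cA(\bX)-\mu_\bP\|^2$. We call $\cA$ noise-adding if $\cA(\bX)=q(\bX)+N$, where $N$ has a fixed law and is independent of $\bX$.
\end{defn}

Our lower bounds use the \emph{Gaussian instance}: $\cX=\R^k$, $q$ is the sample mean, and the family is $\cG_\Sigma=\{\cN(\mu,n\Sigma)^{\otimes n}:\mu\in\R^k\}\subseteq\cP_\Sigma(q)$. The sample size $n$ is arbitrary.

We always work in whitened coordinates. Rotate so that $\Sigma$ is diagonal, and put $x_i=q_i(\bX)/\sqrt{\lambda_i}$, $\theta=\E x$ and $g=x-\theta$. If $Z$ is the answer rescaled in the same way, the error is $\sum_i\lambda_i\E(Z_i-\theta_i)^2$. The vector $g$ is $\Id$-subgaussian. For unit $v$, any $a\in\R^k$ and $y>0$, it satisfies
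\begin{equation}\label{eq:tails}
\PP\big[\langle v,g\rangle^2>2y\big]\le2e^{-y},\qquad
\PP\big[\|a\odot g\|>\|a\|+\|a\|_\infty\sqrt{2y}\big]\le e^{-y}.
\end{equation}
The first bound is Chernoff's and the second follows from \cite{HKZ12}.

In the Gaussian instance, $\theta$ ranges over $\R^k$ and $g\sim\cN(0,\Id)$. The dataset is equivalent to a pair $(x,\omega)$, where $\omega$ lists the residuals from the sample mean. The variable $\omega$ is independent of $x$, and its law does not depend on $\theta$. Algorithms are allowed to use it.

\section{A Lower Bound for All Typically Stable Algorithms}\label{sec:lower}

\begin{theorem}[Error of Typically Stable Algorithms]\label{thm:lower}
Every algorithm that is $(\eta,\tau,\nu)$-typically stable with respect to $\cG_\Sigma$ has error $\gtrsim\sR/\eta^2$ on $\cG_\Sigma$.
\end{theorem}

The idea is that the oracle changes little under two kinds of moves of $\theta$. One is an arbitrary move of length $\sqrt u$, which accounts for $\sR_2$ and $\sR_4$. The other is a typical Gaussian move, of length about $\sqrt k$, which accounts for $\sR_1$ and $\sR_3$. We need to chain many Gaussian moves, and each may be atypical with probability $2\nu$, so a union bound is useless. Instead we bound the \emph{expected} change in a move, atypical moves included.

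\subsection{Proof of Theorem~\ref{thm:lower}}

Let $C_0=2^{21}$ and $c_0=e^{-4C_0}$, so that $t\ge4C_0$. We may assume that $t$ is finite: if $\tau=0$, replace it by a positive value so small that $t\ge k$, which does not change $\sR$.

We keep only the signs of the answers. Let $B(x,\omega)$ be the law of $\operatorname{sign}(Z)\in\{\pm1\}^k$ on input $(x,\omega)$. Post-processing preserves stability, so $B$ has an oracle $W_\theta$ for each $\theta$.\footnote{We may take $W_\theta$ measurable in $\theta$. The pairs $(\theta,W)$ such that $W$ is a valid oracle at $\theta$ form a closed set, by Fatou's lemma and continuity of the data law in total variation. Its sections are nonempty compact subsets of a simplex, and we choose the lexicographically least point of each.} Averaging over the typical datasets, for every event $O$ we get
\begin{equation}\label{eq:transfer}
W_\theta(O)\le\frac{e^\eta}{1-\nu}\,\PP_\theta[\operatorname{sign}(Z)\in O]+\tau\le4\,\PP_\theta[\operatorname{sign}(Z)\in O]+\tau .
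\end{equation}
We express group privacy through the bounded metric
\[
\rho(P,Q)=\max_O\Big|\ln\frac{P(O)+e^{-t}}{Q(O)+e^{-t}}\Big|.
\]
Since $\tau+e^{-t}=(1+\eta)e^{-t}\le e^\eta e^{-t}$, the relation $P\approx_{\eta,\tau}Q$ implies $\rho(P,Q)\le\eta$.

\begin{lem}[Arbitrary Moves]\label{lem:lip}
For all $\theta,\theta'$, we have $\rho(W_\theta,W_{\theta'})\le2\eta\,(1+\|\theta-\theta'\|/\sqrt u)$.
\end{lem}
\begin{proof}
Let $\Phi$ be the standard normal distribution function. If $\|\theta-\theta'\|\le\sqrt u$, the two data laws have total variation distance at most $1-2\Phi(-\sqrt u/2)$. This is less than $1-2\nu$, by the bound $\Phi(-y)\ge\frac{y}{1+y^2}\Phi'(y)$ and $u\ge\ln10$. Hence some dataset is typical for both laws, and $\rho(W_\theta,W_{\theta'})\le2\eta$. For the general case, subdivide the segment from $\theta$ to $\theta'$.
\end{proof}

\begin{lem}\label{lem:var}
Let $f$ be measurable with $|f(y)-f(y')|\le2+2\|y-y'\|$ for all $y,y'$. Under any Gaussian law with covariance at most $\sigma^2\Id$, the standard deviation of $f$ is at most $2\sigma+1$.
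\end{lem}
\begin{proof}
The function $\tilde f(y)=\inf_{y'}\{f(y')+2\|y-y'\|\}$ is $2$-Lipschitz, so its standard deviation is at most $2\sigma$ by the Gaussian Poincar\'e inequality. Also $0\le f-\tilde f\le2$.
\end{proof}

In the next two lemmas, we fix a set $I\subseteq[k]$ and arbitrary values for the coordinates of $\theta$ outside $I$. We absorb the corresponding coordinates of $x$ into $\omega$, and regard $\theta$ and $x$ as vectors in $\R^I$.

\begin{lem}[Gaussian Moves]\label{lem:step}
Let $s_i>0$ and $\beta_i=s_i^2/(1+s_i^2)$. Let $(\theta_i,\theta'_i)$, $i\in I$, be independent centered Gaussian pairs, with both variances $s_i^2$ and correlation $\beta_i$. Then $\E\,\rho(W_\theta,W_{\theta'})\le50\eta$.
\end{lem}
\begin{proof}
Realize the pair by drawing $\theta$, then $x=\theta+g$ and $\omega$, and then $\theta'$ from the posterior given $x$. Thus, given $(x,\omega)$, the vectors $\theta,\theta'$ are independent with independent coordinates $\cN(\beta_ix_i,\beta_i)$. Given $\theta$, the vector $\theta'$ is Gaussian with independent coordinates of variance $\beta_i^2+\beta_i\le2$.

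Let $D=\rho(W_\theta,W_{\theta'})/\eta$. By Lemma~\ref{lem:lip}, Lemma~\ref{lem:var} applies to $\theta\mapsto\rho(Q,W_\theta)/\eta$ for every fixed $Q$. Together with the Efron--Stein inequality, this gives $\operatorname{Var}(D\mid x)\le18$ and $\operatorname{Var}(D\mid\theta)\le16$. Therefore $\|\E[D\mid x]-\E[D\mid\theta]\|_{L^2}\le9$. Put
\[
h=(\E[D\mid x]-20)_+ .
\]
This bounded random variable is within $9$ of a function of $\theta$ in $L^2$, so
\begin{equation}\label{eq:h}
\|h-\E[h\mid\theta]\|_{L^2}\le9 .
\end{equation}

We next show that conditioning on $\theta$ contracts $h$. Let $G$ be the event $B(x,\omega)\approx_{\eta,\tau}W_\theta$. Since $\PP[G^c\mid\theta]\le\nu$ for every $\theta$, the conditional Cauchy--Schwarz inequality gives
\[
\|\E[h1_{G^c}\mid\theta]\|_{L^2}\le\sqrt\nu\,\|h\|_{L^2}\le\tfrac13\|h\|_{L^2}.
\]
Now fix $(x,\omega)$ with $h>0$, and let $f(\theta)=\rho(B(x,\omega),W_\theta)/\eta$. As $D\le f(\theta)+f(\theta')$, the posterior mean of $f$ exceeds $10$. Its posterior standard deviation is at most $3$, and $G$ implies $f\le1$. By Chebyshev's inequality, $\PP[G\mid x,\omega]\le1/9$. Hence $\|h1_G\|_{L^2}\le\frac13\|h\|_{L^2}$.

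Adding the two bounds gives $\|\E[h\mid\theta]\|_{L^2}\le\frac23\|h\|_{L^2}$. By \eqref{eq:h}, $\|h\|_{L^2}\le27$, and so $\E D\le47$.
\end{proof}

\begin{lem}[Error on a Set of Coordinates]\label{lem:block}
Let $w_i\in(0,1/4]$ for $i\in I$, and suppose that $V=\sum_{i\in I}w_i\ge C_0$. In each case below there is a prior on $\R^I$, depending only on $w,\eta,u$, under which the Bayes errors $r_i=\E(Z_i-\theta_i)^2$ satisfy the stated bound.
\begin{enumerate}
\item[(a)] If $V\le t$, then $\sum_{i\in I}w_i^2r_i\gtrsim V^3/\eta^2$.
\item[(b)] If $|I|\le t$, then $\sum_{i\in I}w_i^2r_i\gtrsim uV^2/\eta^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $T=\lfloor V/(C_0\eta)\rfloor\ge1$ in case (a), and $T=\sqrt{uV}/(C_0\eta)$ in case (b). The prior is $\theta_i=s_i\gamma_i$, where $s_i=T/\sqrt{w_i}$ and $\gamma\sim\cN(0,\Id)$. Draw $b\sim W_\theta$, and let $Y=\sum_{i\in I}w_ib_i\gamma_i$. We will show that
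\begin{equation}\label{eq:corr}
\E Y\le V/2 .
\end{equation}
To see that this suffices, note that a wrong sign of $Z_i$ forces $|Z_i-\theta_i|\ge s_i|\gamma_i|$. So \eqref{eq:transfer} gives
\[
\E\,b_i\gamma_i=\E|\gamma_i|-2\E\big[|\gamma_i|1_{b_i\ne\operatorname{sign}\gamma_i}\big]
\ge(1-2\tau)\sqrt{2/\pi}-8\sqrt{r_i}/s_i\ge\tfrac34-8\sqrt{r_i}/s_i .
\]
Then \eqref{eq:corr} implies $\sum_iw_i\sqrt{r_i}/s_i\ge V/32$. By Cauchy--Schwarz, $\sum_iw_i^2r_i=T^2\sum_iw_ir_i/s_i^2\ge2^{-10}T^2V$, which is the claim in both cases.

\emph{Case (a).} Define $\phi_i\in(0,\pi/2)$ by $\cos\phi_i=s_i^2/(1+s_i^2)$. Since $s_i\ge1$, the inequalities $1-\cos\phi\le\phi^2/2$ and $\phi\le\tan\phi$ give $1/s_i\le\phi_i\le2/s_i$. Hence $\sqrt{w_i}\le T\phi_i\le1$. With an independent $\zeta\sim\cN(0,\Id)$, set
\[
\theta^j_i=s_i(\gamma_i\cos j\phi_i+\zeta_i\sin j\phi_i),\qquad
\xi_i=\gamma_i\sin T\phi_i-\zeta_i\cos T\phi_i .
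\]
Then $\theta^0=\theta$, and $\xi$ is a standard Gaussian vector independent of $\theta^T$. Each pair $(\theta^j,\theta^{j+1})$ has the law in Lemma~\ref{lem:step}. By the triangle and Markov inequalities, with probability at least $63/64$,
\begin{equation}\label{eq:chain}
\rho(W_{\theta^0},W_{\theta^T})\le3200\,\eta T\le V/512 .
\end{equation}
Let $c_i=w_i/\sin T\phi_i$, so that $\|c\|^2\le2V$. Consider the random set $O=\{b:\sum_{i\in I}c_i\xi_ib_i\ge V/8\}$. Independence of $\xi$ and $\theta^T$ gives $\E\,W_{\theta^T}(O)\le e^{-V/256}$.

Suppose that \eqref{eq:corr} fails. Since $\E Y^2\le V^2$, we have $V/4\le\E[Y1_{Y\ge V/4}]\le V\,\PP[Y\ge V/4]^{1/2}$, so $\PP[Y\ge V/4]\ge1/16$. For $b\sim W_{\theta^0}$,
\[
\sum_ic_i\xi_ib_i=Y-\sum_ic_ib_i\zeta_i\cos T\phi_i ,
\]
and the last sum is a centered Gaussian of variance at most $2V$. Thus $\E\,W_{\theta^0}(O)\ge1/16-e^{-V/256}\ge1/32$. Comparing the two oracles by \eqref{eq:chain} and using $t\ge V$, we obtain
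\[
\tfrac1{32}\le\tfrac1{64}+e^{V/512}\big(e^{-V/256}+e^{-t}\big)\le\tfrac1{64}+2e^{-V/512}.
\]
This is false for $V\ge C_0$.

\emph{Case (b).} For $b\in\{\pm1\}^I$, let $p_b(\theta)$ be $e^{-t}$ plus the $W_\theta$-probability that the signs on $I$ equal $b$. The sum $K=\sum_bp_b(\theta)=1+2^{|I|}e^{-t}$ is at most $2$. Let $\E'$ denote expectation when $\theta$ follows the prior and $b$ is drawn with probability $p_b(\theta)/K$. Since $\gamma$ is centered, $\E'Y=\E Y/K$. A Gaussian change of measure and Lemma~\ref{lem:lip} give
\[
\E'e^Y=\frac{e^{\|w\|^2/2}}K\sum_b\E\,p_b(\theta+b\odot w\odot s)\le\exp\Big(\frac V8+2\eta+2\eta T\sqrt{V/u}\Big),
\]
where we used $\|w\|^2\le V/4$ and $\|w\odot s\|=T\sqrt V$. By Jensen's inequality, $\E Y\le V/4+4+4V/C_0\le V/2$.
\end{proof}

We now finish the proof of Theorem~\ref{thm:lower}. Let $\mathcal E$ be the error of the algorithm, and let $m=\min\{k,\lfloor t\rfloor\}$. First,
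\begin{equation}\label{eq:two}
\eta^2\mathcal E\gtrsim u\lambda_1 .
\end{equation}
Indeed, the oracles at $\theta=(\pm\sqrt u/\eta,0,\dots,0)$ are within $\rho$-distance $6$. So one of them gives the wrong first sign with probability at least $e^{-7}$, and \eqref{eq:two} follows from \eqref{eq:transfer}.

Lemma~\ref{lem:block} holds for every value of the coordinates outside $I$. Its conclusions for disjoint sets $I$ therefore hold simultaneously under the product of their priors. We treat the four terms of \eqref{eq:R} in turn.

\emph{The term $\sR_1$.} For each power of two $d$ with $4C_0\le d\le m/2$, apply (a) to $I=(d,2d]$ with $w_i=1/4$. This gives $\eta^2\mathcal E\gtrsim\sum_dd^3\lambda_{2d}$. The indices in $(2d,4d]$ contribute at most $32d^3\lambda_{2d}$ to $\sR_1$. These intervals cover $(8C_0,m]$, and the remaining indices contribute $O(\lambda_1)$, which is covered by \eqref{eq:two}.

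\emph{The term $\sR_2$.} Take $I=[m]$ and $w_i=\frac14\sqrt{\lambda_i/\lambda_1}$. Then $\lambda_i=16\lambda_1w_i^2$ and $\sR_2=16u\lambda_1V^2$. Apply (b) if $V\ge C_0$, and \eqref{eq:two} otherwise.

\emph{The term $\sR_3$.} We may now assume $k>t$. Let $S=\sum_{i>t}\sqrt{\lambda_i}$. If $S\le t\sqrt{\lambda_m}$, then $\sR_3\le t^3\lambda_m\lesssim\sR_1$. Otherwise apply (a) to $I=(t,k]$ with $w_i=t\sqrt{\lambda_i}/(4S)$ and $V=t/4$. This gives $\eta^2\mathcal E\gtrsim(S/t)^2t^3=\sR_3$.

\emph{The term $\sR_4$.} For each $j\ge1$ with $jm\le k$, apply (b) to $I=((j-1)m,jm]$ with $w_i=1/4$. This gives $\eta^2\mathcal E\gtrsim um^2\sum_j\lambda_{jm}\ge um\sum_{i>m}\lambda_i\gtrsim\sR_4$. \qed

\section{A Stronger Lower Bound for Noise-Adding Algorithms}\label{sec:add}

\begin{theorem}[Error of Noise Addition]\label{thm:add}
Suppose that the algorithm $Z=x+N$ is $(\eta,0,\nu)$-typically stable with respect to $\cG_\Sigma$, and that each $\sigma_i^2=\E N_i^2$ is finite. Then $\sum_i1/\sigma_i\lesssim\eta$. Consequently, every $(\eta,0,\nu)$-typically stable noise-adding algorithm has error $\gtrsim\sR_+/\eta^2$ on $\cG_\Sigma$.
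\end{theorem}

Pure stability controls the effect of a typical shift at every point of the noise density. We may therefore shift different points by different vectors, provided that these vectors are Gaussian in the aggregate. We choose them so as to expand volume.

\begin{proof}
Let $\Lambda(v)$ be the least $r\in[0,\infty]$ with $N+v\approx_{r,0}N$. This function is even, subadditive and lower semicontinuous. Let $S$ be the set of typical values of $x$ at $\theta=0$, so that $\Lambda\le2\eta$ on $S-S$. As in Lemma~\ref{lem:lip}, $S$ meets $S+v$ whenever $\|v\|\le\sqrt u$. Hence $\Lambda(v)\le2\eta(1+\|v\|)$ for all $v$, and Lemma~\ref{lem:var} applies to $\Lambda/\eta$.

For independent standard Gaussian vectors $g,g'$, the variable $\Lambda(g-g')$ thus has standard deviation at most $4\eta$. It is at most $2\eta$ with probability at least $0.81$. By Chebyshev's inequality,
\begin{equation}\label{eq:Lambda}
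\E\,\Lambda(g-g')\le7\eta .
\end{equation}

Let $N'$ be $N$ plus independent $\cN(0,\delta^2\Id)$ noise. Its density $p$ is smooth and positive, and $p(z+v)\ge e^{-\Lambda(v)}p(z)$ for all $z,v$. Let $F$ be the Knothe map \cite{Kno57} from $p$ to $\cN(0,2\Id)$, which is the law of $g-g'$:
\[
F_i(z)=\sqrt2\,\Phi^{-1}\big(\PP[N'_i\le z_i\mid N'_{<i}=z_{<i}]\big).
\]
This map is smooth and triangular. Its diagonal derivatives are $\partial_iF_i(z)=p(z_i\mid z_{<i})/\varphi(F_i(z))>0$, where $\varphi$ is the density of $\cN(0,2)$. Write $H$ for differential entropy. Since the Gaussian maximizes entropy for a given second moment,
\[
\E\ln\partial_iF_i(N')=H(\cN(0,2))-H(N'_i\mid N'_{<i})\ge-\tfrac12\ln(\sigma_i^2+\delta^2).
\]
The map $z\mapsto z+F(z)$ is triangular with increasing diagonal, hence injective. Therefore
\[
1\ge\int p(z+F(z))\prod_i(1+\partial_iF_i(z))\,dz\ge\E\Big[e^{-\Lambda(F(N'))}\prod_i(1+\partial_iF_i(N'))\Big].
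\]
Apply Jensen's inequality, first to the exponential and then to the convex function $y\mapsto\ln(1+e^y)$. With \eqref{eq:Lambda}, this gives
\[
7\eta\ge\sum_i\E\ln(1+\partial_iF_i(N'))\ge\sum_i\ln\big(1+(\sigma_i^2+\delta^2)^{-1/2}\big).
\]
Letting $\delta\to0$, we get $\sum_i1/\sigma_i\le e^{7\eta}-1\lesssim\eta$.

The error is at least $\sum_i\lambda_i\sigma_i^2$, and it is infinite if some $\sigma_i$ is. H\"older's inequality gives
\[
\Big(\sum_i\lambda_i^{1/3}\Big)^3\le\Big(\sum_i\lambda_i\sigma_i^2\Big)\Big(\sum_i1/\sigma_i\Big)^2,
\]
which yields the first term of $\sR_+$. The second term comes from Theorem~\ref{thm:lower}.
\end{proof}

\section{Typically Stable Algorithms with Optimal Error}

In this section, we match both lower bounds.

\begin{theorem}[Optimal Algorithms]\label{thm:upper}
For every $q$ and $\Sigma$, there is an algorithm that is $(\eta,\tau,\nu)$-typically stable with respect to $\cP_\Sigma(q)$ and has error $\lesssim\sR/\eta^2$ on that family. There is also an $(\eta,0,\nu)$-typically stable noise-adding algorithm with error $\lesssim\sR_+/\eta^2$.
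\end{theorem}

The difficult term is $\sR_1$. It calls for error about $i/\eta$ in coordinate $i$, which Theorem~\ref{thm:add} rules out for noise addition because the harmonic series diverges.

\subsection{A mechanism for many scales}

Let $J$ be a finite set of integers with $d_j=2^j\ge u$ for all $j\in J$. In particular $d_j\ge4$. The whitened query is now $x=(x_j)_{j\in J}$ with $x_j\in\R^{d_j}$. We answer each block with a point from the following codebook.

\begin{lem}[Codebook]\label{lem:code}
For every $d\ge1$ there is a set $\cC_d\subset\R^d$ such that every closed ball of radius $r\ge1$ contains at least one and at most $40d^2r^{2d}$ points of $\cC_d$.
\end{lem}
\begin{proof}
On the torus $\R^d/(6\mathbb Z)^d$, take a Poisson process with $8d^2$ expected points per unit ball. The grid of spacing $1/(2d^2)$ has $(12d^2)^d$ points and covering radius at most $1/(4d)$. At each grid point, require that the ball of radius $1-1/(4d)$ be nonempty, and that each ball of radius $1+l/(4d)$, for $l=1,\dots,4d+1$, contain at most three times its expected number of points. Each requirement fails with probability at most $e^{-6d^2}$. Since $(4d+2)(12d^2)^d<e^{6d^2}$, some outcome meets them all. Extend it periodically to $\R^d$.

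Every unit ball is then nonempty. A ball of radius $r\in[1,2]$ contains at most $24d^2(r+\frac1{2d})^d\le40d^2r^d$ points. For $r>2$, integrate the bound for unit balls over the concentric ball of radius $r+1$. This bounds the count by $40d^2(r+1)^d\le40d^2r^{2d}$.
\end{proof}

For $y\in\R^{d_j}$ and $z\in\cC_{d_j}$, define the \emph{excess} $e_j(y,z)=d_j(\|y-z\|-1)_+$. Set
\[
r_j=(120d_j^3)^{1/d_j}\le10,\qquad h_j=d_j(r_j-1)\le10\,d_j\ln r_j\lesssim j .
\]
For a vector $e=(e_j)_{j\in J}$ of excesses, write $\tilde e_j=(e_j-h_j)_+$ and define
\begin{equation}\label{eq:Psi}
\Psi(e)=4\sum_j\min\{e_j,h_j\}+16\max_j\tilde e_j+4\max_j\sum_{i\ge j}\min\{\tilde e_i,d_j\},
\end{equation}
where all indices range over $J$.

\begin{algorithm}[htb]
\caption{A Pure Typically Stable Codebook Mechanism}\label{alg:code}
\begin{algorithmic}[1]
\REQUIRE Whitened query values $(x_j)_{j\in J}$ and a parameter $\eta$.
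\STATE Let $\eps=c\eta$ for a small absolute constant $c$, and let $y_j=\eps x_j/d_j^{3/2}$.
\STATE Sample $(z_j)_j\in\prod_j\cC_{d_j}$ with probability proportional to $\exp\big(-\Psi\big((e_j(y_j,z_j))_j\big)\big)$.
\RETURN $Z_j=d_j^{3/2}z_j/\eps$ for each $j\in J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:code}]\label{thm:code}
Algorithm~\ref{alg:code} is $(\eta,0,\nu)$-typically stable with respect to all distributions under which $x$ is $\Id$-subgaussian. For every input and every $j\in J$, it satisfies $\E\|Z_j-x_j\|^2\lesssim d_j^3/\eta^2$. The constants do not depend on $|J|$.
\end{theorem}

To see why the number of blocks does not matter, consider an output whose largest excess is $L$. A block with $d_i\gg L$ has few codewords of excess at most $L$, and a typical sampling error is nearly orthogonal to the directions of all of them. Such a block costs about $\eta\sqrt{L/d_i}$, and these costs form a geometric series. The blocks with $d_i\ll L$ would cost $\eta$ each. However, together they contribute only $O(L)$ to the entropy of the output, so a penalty proportional to $L$ pays for all of them without looking at them.

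\begin{proof}
\emph{Accuracy.} Let $\psi_j(L)=d_j\ln(1+L/d_j)$, which is at most $\min\{L,\sqrt{d_jL}\}$. Let $L^*=\max_j\tilde e_j$. The blocks with $d_i<L^*$ satisfy
\[
\sum_{i:\,d_i<L^*}\psi_i(\tilde e_i)\le\sum_{i:\,d_i<L^*}\sqrt{d_iL^*}\le4L^* .
\]
If there are other blocks and $j$ is the first of them, then $\psi_i(\tilde e_i)\le\tilde e_i=\min\{\tilde e_i,d_j\}$ for all $i\ge j$. Consequently,
\[
e^{-\Psi}\le\prod_jp_j(z_j),\qquad\text{where }p_j(z_j)=\exp\big(-4\min\{e_j,h_j\}-4\psi_j(\tilde e_j)\big).
\]
Call $z_j$ \emph{near} if $\|y_j-z_j\|\le r_j$, that is, if $\tilde e_j=0$. Equality holds above when all the $z_j$ are near. The total $p_j$-weight $K_j$ of the near codewords is at least $1$, since some codeword has excess $0$.

For a far codeword $z$, subadditivity of $\psi_j$ gives $p_j(z)\le e^{-4\psi_j(e_j)}=\|y_j-z\|^{-4d_j}$. Writing $d=d_j$ and using Lemma~\ref{lem:code},
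\[
\sum_{z\text{ far}}\|y_j-z\|^2p_j(z)\le\sum_{z\text{ far}}\|y_j-z\|^{-3d}\le\int_{r_j}^\infty3d\,r^{-3d-1}\cdot40d^2r^{2d}\,dr=120d^2r_j^{-d}=\frac1d .
\]
In particular, the far codewords have total weight at most $1/d_j$. So the normalizing constant in Step 2 is finite, and it is at least $\prod_jK_j$. Therefore
\[
\E\|y_j-z_j\|^2\le\frac{r_j^2K_j+1/d_j}{K_j}\prod_{i\ne j}\frac{K_i+1/d_i}{K_i}\le101\,e^{1/2}.
\]
Rescaling gives the accuracy claim.

\emph{Stability.} The oracle runs the algorithm on $\theta=\E x$. Let $\bar y_j$ and $\bar e_j$ denote its points and excesses. We first bound the change of the excesses in one block $j$, and drop the subscript.

By Lemma~\ref{lem:code}, at most $40d^2e^{2L}$ codewords have $\bar e(z)\le L$. Hence $\sum_ze^{-3\bar e(z)}\le120d^2$. For $z\ne\bar y$, let $v_z$ be the unit vector in the direction $\bar y-z$. These vectors do not depend on $g$. By \eqref{eq:tails}, a union bound and $u+j\le2d$, the following hold except with probability $2e^{-u-j}$:
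\begin{equation}\label{eq:good}
\|g\|\le3\sqrt d,\qquad\langle v_z,g\rangle^2\le2\big(3\bar e(z)+\ln(240d^2)+u+j\big)\quad\text{for all }z .
\end{equation}
Since $\sum_{j\ge2}2e^{-u-j}\le\nu$, we may take the typical datasets to be those satisfying \eqref{eq:good} in every block. Fix such a dataset.

The displacement $\Delta=y-\bar y=\eps g/d^{3/2}$ has norm at most $3\eps/d$. Thus, for every $z$,
\begin{equation}\label{eq:crude}
|e(z)-\bar e(z)|\le3\eps\le1 .
\end{equation}
If $\|\bar y-z\|\le1/2$, both excesses vanish. Otherwise,
$0\le\|y-z\|-\|\bar y-z\|-\langle v_z,\Delta\rangle\le\|\Delta\|^2$, and so
\[
|e(z)-\bar e(z)|\le\frac{\eps|\langle v_z,g\rangle|}{\sqrt d}+\frac{9\eps^2}d\lesssim\eps\sqrt{\frac{\bar e(z)+u+j}d}.
\]
If $\bar e(z)>L+1$, then both excesses exceed $L$, by \eqref{eq:crude}. Hence, for every $L\ge0$ and every codeword,
\begin{equation}\label{eq:cap}
\big|\min\{e_j,L\}-\min\{\bar e_j,L\}\big|\lesssim\eps\sqrt{(L+u+j)/d_j}.
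\end{equation}

We now compare $\Psi(e)$ with $\Psi(\bar e)$ at an arbitrary output. The $d_j$ are distinct powers of two and are at least $u$, so $\sum_j\sqrt{(h_j+u+j)/d_j}\lesssim1$. By \eqref{eq:cap}, the first term of \eqref{eq:Psi} changes by $O(\eps)$. By \eqref{eq:crude}, so does the second. For the third, note that $\min\{\tilde e_i,d_j\}=(\min\{e_i,h_i+d_j\}-h_i)_+$. So for each $j$, the inner sum changes by at most a constant times
\[
\eps\sum_{i\ge j}\Big(\sqrt{d_j/d_i}+\sqrt{(h_i+u+i)/d_i}\Big)\lesssim\eps .
\]
For small enough $c$, we conclude that $|\Psi(e)-\Psi(\bar e)|\le\eta/2$ at every output. The two normalized distributions are therefore $(\eta,0)$-indistinguishable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $u'=\ln(3/\nu)\le2u$, let $U$ be the least power of two that is at least $u'$, and let $m=\min\{k,\lfloor t\rfloor\}$ and $\eps_0=\eta/20$. We split the coordinates into three groups, and answer them with independent coins. In each group, the oracle runs the same procedure with $\theta$ in place of $x$. The first two groups will be $(\eta/3,0,\nu/3)$-typically stable and the third $(\eta/3,\tau,\nu/3)$-typically stable. Basic composition then gives the required stability. The sampling error is at most $\sum_i\lambda_i\le\min\{\sR,\sR_+\}$, so it suffices to bound the error relative to $x$.

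\emph{Coordinates $i\le\min\{U,m\}$.} Let $S$ be the sum of $\sqrt{\lambda_i}$ over this group. Add Laplace noise of scale $1/a_i$, where $a_i^2=\eps_0^2\sqrt{\lambda_i}/(u'S)$. By Cauchy--Schwarz and \eqref{eq:tails}, with probability at least $1-\nu/3$ the log-density ratio is everywhere bounded in absolute value by
\[
\sum_ia_i|g_i|\le\|a\|\big(\sqrt U+\sqrt{2u'}\big)\le3\eps_0 .
\]
The error is $2\sum_i\lambda_i/a_i^2=2u'S^2/\eps_0^2\lesssim\sR_2/\eta^2$.

\emph{Coordinates $U<i\le m$.} Split these into the blocks $(2^j,2^{j+1}]$, padding the last block with zeros. Run Algorithm~\ref{alg:code} with parameter $\eta/3$, and apply Theorem~\ref{thm:code} with $\nu/3$. The error is $\lesssim\eta^{-2}\sum_j8^j\lambda_{2^j}\lesssim\sR_1/\eta^2$. The last step compares $8^j\lambda_{2^j}$ with the terms of $\sR_1$ indexed by $(2^{j-1},2^j]$.

\emph{Coordinates $i>m$.} Let $S'=\sum_{i>m}\sqrt{\lambda_i}$. Add Gaussian noise of variance $a_i^{-2}=t\eps_0^{-2}(S'/\sqrt{\lambda_i}+u')$. The error is $\lesssim(\sR_3+\sR_4)/\eta^2$. We have $\|a\|\le\eps_0/\sqrt t$ and $\|a\|_\infty\le\eps_0/\sqrt{tu'}$. By \eqref{eq:tails}, $\kappa=\|a\odot g\|$ is at most $3\eps_0/\sqrt t$ with probability at least $1-\nu/3$. For such $g$, the log-likelihood ratio $\ell$ in either direction has law $\cN(\kappa^2/2,\kappa^2)$. The additive slack needed at level $\eta/3$ is at most
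\[
\E(\ell-\eta/3)_+\le\kappa\exp\Big(-\frac12\Big(\frac\eta{3\kappa}-\frac\kappa2\Big)^2\Big)\le\eta e^{-t}=\tau .
\]
This proves the first assertion.

For the noise-adding algorithm, take $m=k$ and treat the first group as before. To each coordinate $i>U$, add Laplace noise of scale $1/a_i$, where $a_i=\eps_0\lambda_i^{1/3}/\sum_{l=1}^k\lambda_l^{1/3}$. On these coordinates $\sum_ia_i\le\eps_0$ and $a_i\le\eps_0/i\le\eps_0/u'$. By \eqref{eq:tails}, with probability at least $1-\nu/3$,
\[
\sum_{i>U}a_i|g_i|\le\sqrt{\eps_0}\Big(\sum_{i>U}a_ig_i^2\Big)^{1/2}\le3\eps_0 .
\]
The error on these coordinates is at most $2(\sum_i\lambda_i^{1/3})^3/\eps_0^2$. \qed

\section{Applications}\label{sec:apps}

\paragraph{Calibrating Noise to the Confidence Interval.} Setting $\lambda_i=\sigma^2$ in \eqref{eq:R} gives \eqref{eq:iso}. For one subgaussian query, the optimal root mean squared error is $\Theta(\sigma\sqrt{\ln(1/\nu)}/\eta)$. So the Laplace mechanism of \cite{BF16} is optimal up to a constant, even among approximately stable algorithms. For $k$ queries, composing that mechanism gives error $O(\sigma k\sqrt{\ln(k/\nu)}/\eta)$ per query. By \eqref{eq:iso}, no pure algorithm improves on this by more than a factor $O(\sqrt{\ln(k/\nu)})$. This conclusion also holds when, as in \cite{BF16}, the queries are only assumed to be individually subgaussian, since that family contains the Gaussian instance.

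\paragraph{Prefix Sums.} Let the queries be the $k$ prefix sums of independent unit-variance Gaussians with unknown means, and let $\nu$ be constant. Then $\Sigma_{ij}=\min\{i,j\}$ and $\lambda_i\asymp k^2/i^2$. Composing Laplace mechanisms gives root mean squared error $\tilde\Theta(k^{3/2}/\eta)$ per query. By \eqref{eq:R}, the optimum is $\Theta(k/\eta)$ under pure stability, and $\Theta(\sqrt{kt}\,\ln k/\eta)$ when $t\le\sqrt k$.

\paragraph{The Cost of Noise Addition.} Let $\tau=0$ and $k\ge10$. H\"older's inequality gives $(\sum_i\lambda_i^{1/3})^3\le(\sum_ii^2\lambda_i)(\sum_i1/i)^2$, so $\sR_+\lesssim\sR\ln^2k$ for every spectrum. This is attained by $\lambda_i=i^{-3}$ with any $\nu\in[1/k,1/10]$, where $\sR\asymp\ln k$ and $\sR_+\asymp\ln^3k$. For $\lambda_i=i^{-3}\ln^{-2}(i+1)$ and fixed $\eta,\nu$, the optimal error is bounded uniformly in $k$, while every noise-adding algorithm has error $\Omega(\ln k)$.

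\paragraph{Composition of Independent Tasks.} Let $\eta$ be at most a small constant, and take any $M$ distinct integers $j$ with $2^j\ge u$. Task $j$ is to estimate $\theta_j\in\R^{2^j}$ from its own independent observation $\cN(\theta_j,\Id)$, with mean squared error at most $8^j/\eta^2$. By Theorem~\ref{thm:lower}, each task alone requires pure stability parameter $\Omega(\eta)$. For a noise-adding algorithm, convexity gives $\sum_i1/\sigma_i\ge\eta$ within each task. By Theorem~\ref{thm:add}, solving all the tasks by adding noise therefore requires parameter $\Omega(\min\{1,M\eta\})$. Algorithm~\ref{alg:code} solves all of them with parameter $O(\eta)$ and the same $\nu$, however large $M$ is.

\end{document}
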